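# On the Symmetry of a Convex Set and of Its Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical theorem says that a convex body is symmetric if all of its planar shadows are symmetric. We ask what can be said when the shadows are only known to have Minkowski symmetry value at least $\alpha$. For a convex body $S\subset\mathbb R^n$, let $\mathbf{sym}(S)\in[1/n,1]$ denote its symmetry value, and define
$$\mathbf{sym}_k(S):=\inf\{\mathbf{sym}(T): T \text{ is a } k\text{-dimensional projection of } S\}.$$

For $2\le k\le n$ and $\alpha\in[1/k,1]$, we determine the exact minimum of $\mathbf{sym}(S)$ subject to $\mathbf{sym}_k(S)\ge\alpha$ whenever $k-1$ divides $n-1$. This includes planar shadows in every dimension. The minimum is attained by a Minkowski sum of hypersimplices. For the other pairs $(n,k)$ we obtain nearly matching bounds. It follows that planar shadows of symmetry $1-\varepsilon_n$ force $\mathbf{sym}(S)\to1$ if and only if $\varepsilon_n\ln n\to0$.

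As an application, we show that very asymmetric bodies have nearly simplicial shadows of polynomial dimension. If $\mathbf{sym}(S)\le M/n$ with $2\le M<n$, then for $2\le m\le n^{1/26}$ some $m$-dimensional shadow of $S$ is within Banach–Mazur distance $M^{C\ln m/\ln n}$ of a simplex. This is optimal up to the absolute constant $C$. The same holds for bodies at distance at least $n/M$ from the Euclidean ball.

## 1. Introduction

We study how the symmetry of a convex body $S\subset\mathbb R^n$ is constrained by the symmetry of its low-dimensional images. In the notation of Belloni and Freund [2], Minkowski's measure of symmetry is given by
$$\mathbf{sym}(x,S):=\max\{\alpha\ge0: x+\alpha(x-S)\subset S\},\qquad \mathbf{sym}(S):=\max_{x\in S}\mathbf{sym}(x,S).$$
It lies between $1/n$, the value for a simplex, and $1$, the value for a symmetric body; see [9]. A *$k$-shadow* of $S$ is its image under an affine map of $\mathbb R^n$ onto a $k$-dimensional space. Up to affine equivalence, this is an orthogonal projection. For $1\le k\le n$ define
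$$\mathbf{sym}_k(S):=\inf\{\mathbf{sym}(T): T\text{ is a $k$-shadow of }S\}\in[1/k,1].$$

Affine maps cannot decrease symmetry [2, Proposition 3], so $\mathbf{sym}_k(S)\ge\mathbf{sym}_n(S)=\mathbf{sym}(S)$. In the other direction, a theorem going back to Blaschke and Hessenberg [3] says that $\mathbf{sym}_2(S)=1$ implies $\mathbf{sym}(S)=1$. A theme of [2] is that a fact about symmetric sets should have a version for every symmetry value. This suggests our question:

*If every $k$-shadow of $S$ has symmetry at least $\alpha$, how small can $\mathbf{sym}(S)$ be?*

The best earlier bound that we know of is
$$\mathbf{sym}(S)\ge \frac kn\,\mathbf{sym}_k(S). \tag{1}$$
It follows by applying to the pair $(-S,S)$ either the core-radius inequality of Brandenberg and König [5, Theorems 3.3 and 4.1] or the shadow-covering theorem of Chen, Khovanova and Klain [6]. It is exact for a simplex, but gives only $k/n$ when all the shadows are symmetric. Stability estimates for projections in the Hausdorff metric, such as those of Groemer [8], concern a Euclidean quantity, whereas our question is affinely invariant.

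Section 2 describes $\mathbf{sym}_k(S)$ in terms of $k+1$ points and in terms of $k+1$ linear functionals (Proposition 1). It also computes $\mathbf{sym}_k$ for the nonnegative part of an $\ell_p$ ball (Example 1).

Section 3 contains the main result (Theorem 1). It answers the question exactly, for every $\alpha\in[1/k,1]$, when $k\ge 2$ and $k-1$ divides $n-1$. For example, if $n+1=(k+1)k^L$ for an integer $L\geq 0$, then the sharp inequality is
$$\frac{\mathbf{sym}(S)}{1+\mathbf{sym}(S)}\ \ge\ \frac{\alpha^{L+1}}{1+\alpha}.$$
Without the divisibility condition, the theorem determines the infimum of the left-hand side within a factor $1+1/k$. Thus for fixed $k$ the worst case has order $n^{-\log_k(1/\alpha)}$, in place of the order $1/n$ in (1), and near $\alpha=1$ the loss is logarithmic in $n$ (Corollary 1).

Our lower bound comes from merging functionals along a tree. Dyadic summation of this kind is standard in Kalton's theory of quasi-linear maps [12], where it also produces a logarithm, and Ribe's example [14] shows that the logarithm is needed there. The sharp Hyers–Ulam constants of Dilworth, Howard and Roberts [7] are another relative. The points specific to our problem are a weighting of the tree that loses nothing for any $\alpha$, and the polytopes that attain the resulting bound.

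In Section 4 we use Theorem 1 to find structure in very asymmetric bodies. Bakaev and Yehudayoff [1] and Brandenberg, González Merino and Grundbacher [4] recently gave dimension-free bounds on the distance from $S$ to a simplex when $1/\mathbf{sym}(S)>n-1$. We assume only that $1/\mathbf{sym}(S)\ge n/M$, where $2\le M<n$. For $0<\varepsilon\le1$ we obtain a shadow of dimension $\lfloor n^{c\varepsilon/\ln M}\rfloor$ within distance $1+\varepsilon$ of a simplex, and this exponent is optimal up to the absolute constant $c$ (Theorem 2 and Remark 4). The same conclusion holds for bodies at distance at least $n/M$ from the ball (Corollary 2). This is a nonsymmetric counterpart of the theorem of Milman and Wolfson [13], which finds almost isometric copies of $\ell_1^m$ in normed spaces at distance of order $\sqrt n$ from Euclidean space.

**Notation.** The support function and width function of $S$ are
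$$h(u):=\max_{x\in S}\langle u,x\rangle,\qquad w(u):=h(u)+h(-u).$$
We write $e$ for the all-ones vector, $e^i$ for the unit vectors, $B^n$ for the Euclidean unit ball, and $\Delta_m:=\{y\in\mathbb R^{m+1}:y\ge0,\ e^Ty=1\}$. The Banach–Mazur distance $d(T,T')$ is the least $\lambda$ such that some affine copy of $T$ contains $T'$ and is contained in a translate of $\lambda T'$. A set without interior is regarded as a body in its affine hull.

## 2. Basic Properties of $\mathbf{sym}_k(S)$

We work throughout under the following assumption.

**Assumption A:** $S\subset\mathbb R^n$ is compact and convex, and has an interior point.

Let $\alpha\in(0,1]$ and $\sigma:=1/\alpha$. For any convex body $T$,
$$\mathbf{sym}(T)\ge\alpha\quad\Longleftrightarrow\quad z-T\subset\sigma T\ \text{ for some } z. \tag{2}$$
Indeed, with $z=(1+\sigma)x$ the inclusion reads $x+\alpha(x-T)\subset T$. It also forces $z\in T+\sigma T$, that is, $x\in T$.

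The next proposition is essentially known. The equivalence of (i) and (iii) is a case of [5, Theorem 3.3], and for $k=n$ formula (3) is a form of [1, Theorem 2]. We include the short proof.

**Proposition 1.** *Under Assumption A, let $1\le k\le n$, $\alpha\in(0,1]$ and $\sigma=1/\alpha$. The following are equivalent:*

*(i) $\mathbf{sym}_k(S)\ge\alpha$;*

*(ii) $\alpha\sum_{i=0}^k w(u_i)\le(1+\alpha)\sum_{i=0}^k h(u_i)$ whenever $u_0+\dots+u_k=0$;*

*(iii) for all $x^0,\dots,x^k\in S$ there is a $z$ with $z-x^i\in\sigma S$ for $i=0,\dots,k$.*

*Consequently,*
$$\frac{\mathbf{sym}_k(S)}{1+\mathbf{sym}_k(S)}=\min\left\{\frac{\sum_{i=0}^k h(u_i)}{\sum_{i=0}^k w(u_i)}\ :\ \sum_{i=0}^k u_i=0,\ \text{not all } u_i=0\right\}. \tag{3}$$

*Proof.* The inequality in (ii) is the same as $\sum h(-u_i)\le\sigma\sum h(u_i)$.

(i)⇒(ii). The $u_i$ sum to zero, so they lie in a $k$-dimensional subspace. Applying (2) to the orthogonal projection of $S$ onto this subspace gives a $z$ with $\langle u_i,z\rangle+h(-u_i)\le\sigma h(u_i)$ for all $i$. Now sum over $i$.

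(ii)⇒(iii). If no such $z$ exists, the compact convex set $\prod_i(x^i+\sigma S)$ misses the diagonal subspace of $(\mathbb R^n)^{k+1}$. Strict separation gives $u_0,\dots,u_k$ with sum zero and $\sum_i(\langle u_i,x^i\rangle+\sigma h(u_i))<0$. Then $\sigma\sum h(u_i)<\sum h(-u_i)$, contrary to (ii).

(iii)⇒(i). Let $T$ be a $k$-shadow, which we may take to be a linear image of $S$. Any $k+1$ of the compact convex sets $y+\sigma T$, $y\in T$, have a common point. By Helly's theorem they all contain some point $z$, and (2) applies.

The minimum in (3) exists by homogeneity and compactness. It is at most $1/2$, as the tuple $(u,-u,0,\dots,0)$ shows. Hence (3) follows from the equivalence of (i) and (ii). □

*Example 1.* For $1\le p<\infty$ let $S_p:=\{x\in\mathbb R^n:x\ge0,\ \|x\|_p\le1\}$. Then
$$\mathbf{sym}_k(S_p)=k^{-1/p},\qquad k=1,\dots,n. \tag{4}$$
To see this, take $x^0,\dots,x^k\in S_p$ and let $z$ be their coordinatewise maximum. Then $0\le z-x^i\le\max_{j\ne i}x^j$ coordinatewise, so $\|z-x^i\|_p^p\le k$. Thus (iii) holds with $\sigma=k^{1/p}$. Conversely, take $u_0=e^1+\dots+e^k$ and $u_i=-e^i$ for $1\le i\le k$. Then $\sum h(-u_i)=k$ and $\sum h(u_i)=k^{1-1/p}$, so (ii) fails for every smaller $\sigma$.

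## 3. Symmetry of a Body and Symmetry of Its Shadows

Let $2\le k\le n$ and $\alpha\in[1/k,1]$. Put $N_j:=(k+1)k^j$ for $j\ge0$. Let $L$ be the largest integer with $N_L\le n+1$, let $q:=n+1-N_L$, and define
$$F(r):=\frac{\alpha^{L+1}}{1+\alpha}\left(1-(1-\alpha)\,\frac{q+r}{n+1}\right).$$

**Theorem 1.** *Let $2\le k\le n$ and $\alpha\in[1/k,1]$.*

*(i) Under Assumption A, if $\mathbf{sym}_k(S)\ge\alpha$, then*
$$\frac{\mathbf{sym}(S)}{1+\mathbf{sym}(S)}\ \ge\ F\left(\left\lceil\frac q{k-1}\right\rceil\right).$$

*(ii) There is an $n$-dimensional polytope $S$ with $\mathbf{sym}_k(S)\ge\alpha$ and*
$$\frac{\mathbf{sym}(S)}{1+\mathbf{sym}(S)}\ \le\ F\left(\frac q{k-1}\right).$$

*In particular, the bound in (i) is attained whenever $k-1$ divides $n-1$, and so in every dimension when $k=2$.*

*Remark 1.* The two bounds are always close. Since $1-\alpha\le(k-1)/k$,
$$n+1-(1-\alpha)\Big(q+\frac q{k-1}\Big)\ \ge\ n+1-q=N_L.$$
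Rounding $q/(k-1)$ upward lowers the left side by at most $1$. So the bound in (i) is at least $1-1/N_L\geq k/(k+1)$ times the bound in (ii). Since $N_L-1\ge k^{L+1}$, the same computation shows that (i) implies
$$(n+1)\,\frac{\mathbf{sym}(S)}{1+\mathbf{sym}(S)}\ \ge\ \frac{(k\alpha)^{L+1}}2. \tag{5}$$

We prove part (i) in Section 3.1 and part (ii) in Section 3.2. Section 3.3 discusses the dependence on $n$.

### 3.1. Merging Functionals

The following proposition extends inequality (ii) of Proposition 1 to any number of vectors. Within it, $L$ and $N$ are free parameters.

**Proposition 2.** *Under Assumption A, let $2\le k\le n$ and $\mathbf{sym}_k(S)\ge\alpha>0$. Let $L\ge0$ and $N_L\le N\le N_{L+1}$ be integers, and put $q=N-N_L$ and $r=\lceil q/(k-1)\rceil$. If $u_1+\dots+u_N=0$, then*
$$\alpha^{L+1}\left(1-(1-\alpha)\frac{q+r}N\right)\sum_{i=1}^N w(u_i)\ \le\ (1+\alpha)\sum_{i=1}^N h(u_i). \tag{6}$$

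*Proof.* For $N=N_L$ the assertion is
$$\alpha^{L+1}\sum_{j=1}^{N_L}w(v_j)\le(1+\alpha)\sum_{j=1}^{N_L}h(v_j)\qquad\text{whenever }\sum_{j=1}^{N_L} v_j=0. \tag{7}$$
For $L=0$ this is Proposition 1(ii). For $N=N_{L+1}$ we have $q+r=N$, so (6) is then (7) with $L+1$ in place of $L$. By induction, it suffices to deduce (6) from (7) for a fixed $L$.

First consider a group $J$ of at most $k$ indices, and let $v=\sum_{i\in J}u_i$. Apply Proposition 1(ii) to the vectors $u_i$, $i\in J$, together with $-v$, adding zero vectors if necessary. Since $h(-v)=w(v)-h(v)$, the result rearranges to
$$\alpha\sum_{i\in J}w(u_i)\ \le\ w(v)+(1+\alpha)\Big(\sum_{i\in J}h(u_i)-h(v)\Big). \tag{8}$$

We have $r\le N_L$, so $q+r\le N$. Let $I$ be any set of $q+r$ indices. Because $r\le q+r\le kr$, we can split $I$ into $r$ nonempty groups of size at most $k$. Replace the vectors of each group by their sum, and keep the vectors with indices outside $I$. This leaves $N-q=N_L$ vectors $v_j$ with sum zero. By subadditivity of $h$,
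$$D:=\sum_i h(u_i)-\sum_j h(v_j)\ge0.$$
Summing (8) over the groups gives
$$\sum_{i\notin I}w(u_i)+\alpha\sum_{i\in I}w(u_i)\ \le\ \sum_j w(v_j)+(1+\alpha)D.$$
Multiply by $\alpha^{L+1}$, and use (7) and $\alpha^{L+1}D\le D$. We obtain
$$\alpha^{L+1}\Big(\sum_{i=1}^N w(u_i)-(1-\alpha)\sum_{i\in I}w(u_i)\Big)\ \le\ (1+\alpha)\sum_{i=1}^N h(u_i).$$
Averaging over all sets $I$ of size $q+r$ yields (6). □

**Proof of Theorem 1(i).** Apply Proposition 2 with $N=n+1$, and then use (3) with $n$ in place of $k$. □

### 3.2. Extremal Polytopes

Let $N=n+1$. For real $\rho\in[0,N]$ define the hypersimplex
$$H(\rho):=\{x\in[0,1]^N:e^Tx=\rho\}.$$
When $\rho$ is an integer, its vertices are the $0$–$1$ vectors with $\rho$ ones.

For convex sets $P,Q\subset\mathbb R^N$, write $P\prec Q$ if for all $x^0,\dots,x^k\in P$ there is a $z$ with $z-x^i\in Q$ for every $i$. This relation is unaffected by translating either set. By adding the corresponding points $z$, we see that $P\prec Q$ and $P'\prec Q'$ imply
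$$aP+bP'\prec aQ+bQ'\qquad(a,b\ge0). \tag{9}$$
By Proposition 1, we are looking for a set with $S\prec\sigma S$. We build it from three elementary relations.

**Proposition 3.** *The following hold:*

*(i) $H(\rho)\prec H(N-\rho)$ for $0\le\rho\le N$;*

*(ii) $H(m)\prec H(km)$ for every positive integer $m$ with $(k+1)m\le N$;*

*(iii) $H(1)\prec kH(1)$.*

*Proof.* For (i) take $z=e$, and for (iii) take $z=x^0+\dots+x^k$.

For (ii), the tuples $(x^0,\dots,x^k)$ that admit a suitable $z$ form a convex set. We may therefore assume that each $x^i$ is a vertex of $H(m)$. Choose a set of exactly $(k+1)m$ coordinates containing the supports of all the $x^i$, and let $z$ be its indicator vector. Then each $z-x^i$ is a $0$–$1$ vector with $km$ ones. □

**Proof of Theorem 1(ii).** If $\alpha=1/k$, then $F(q/(k-1))=1/(n+1)$ and a simplex has the required properties. So suppose that $\sigma:=1/\alpha\in[1,k)$. Define
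$$\rho:=\frac{N+(\sigma-1)k^{L+1}}{\sigma+1},\qquad \gamma:=\frac{(\sigma-1)\sigma^{L+1}}{k-\sigma},$$
and let
$$S:=H(\rho)+(\sigma-1)\sum_{j=0}^L\sigma^{L-j}H(k^j)+\gamma H(1). \tag{10}$$
The number $\rho$ is a convex combination of $N/2$ and $k^{L+1}$, so $1\le\rho\le N-1$. In particular, $S$ is an $n$-dimensional polytope in a hyperplane $\{x:e^Tx=\mu\}$.

We first bound the symmetry of the shadows. Since $(k+1)k^L\le N$, Proposition 3 and (9) give
$$S\ \prec\ H(N-\rho)+(\sigma-1)\sum_{j=0}^L\sigma^{L-j}H(k^{j+1})+k\gamma H(1). \tag{11}$$
We split the right side into three parts.

- Points of $H(N-\rho)+(\sigma-1)H(k^{L+1})$ have coordinates in $[0,\sigma]$ and coordinate sum $\sigma\rho$. This part is therefore contained in $\sigma H(\rho)$.
- The terms with $j<L$ add up to $\sigma(\sigma-1)\sum_{j=1}^L\sigma^{L-j}H(k^j)$.
- By the choice of $\gamma$, the last term equals $\sigma\big((\sigma-1)\sigma^L+\gamma\big)H(1)$.

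Comparing with (10), we see that the right side of (11) is contained in $\sigma S$. Hence $S\prec\sigma S$, and $\mathbf{sym}_k(S)\ge\alpha$.

We next bound $\mathbf{sym}(S)$. On each hypersimplex in (10), every coordinate ranges over the whole of $[0,1]$. So on $S$ every coordinate ranges over the whole of $[0,t]$, where
$$t=1+(\sigma-1)\sum_{j=0}^L\sigma^{L-j}+\gamma=\sigma^{L+1}+\gamma=\frac{(k-1)\sigma^{L+1}}{k-\sigma}.$$
The coordinate sum on $S$ is
$$\mu=\rho+(\sigma-1)\frac{k^{L+1}-\sigma^{L+1}}{k-\sigma}+\gamma=\rho+\frac{(\sigma-1)k^{L+1}}{k-\sigma}=\frac{N\sigma(k-1)-(\sigma-1)kq}{(\sigma+1)(k-\sigma)},$$
where the last step uses $(k+1)k^{L+1}=k(N-q)$.

Let $x\in S$ and $\beta=\mathbf{sym}(x,S)$. Choose $i$ with $x_i\le\mu/N$, and choose $y\in S$ with $y_i=t$. The point $x+\beta(x-y)$ lies in $S$, so $x_i+\beta(x_i-t)\ge0$. Therefore
$$\frac\beta{1+\beta}\le\frac{\mu}{Nt}=\frac{\alpha^{L+1}}{1+\alpha}\left(1-(1-\alpha)\frac{kq}{(k-1)N}\right)=F\Big(\frac q{k-1}\Big).$$
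This proves (ii). The last assertion of the theorem follows because $q\equiv n-1\pmod{k-1}$. □

*Example 2.* For $n=3$ and $k=2$, Theorem 1 is the inequality
$$\mathbf{sym}(S)\ \ge\ \frac{\mathbf{sym}_2(S)}{2-\mathbf{sym}_2(S)},$$
which is sharp for every value of $\mathbf{sym}_2(S)$ in $[1/2,1]$. Here (10) is the sum of an octahedron and a multiple of a tetrahedron. For $\alpha=3/4$ it is the Archimedean truncated tetrahedron $H(2)+H(1)$, which has $\mathbf{sym}_2=3/4$ and $\mathbf{sym}=3/5$.

### 3.3. Dimension and Symmetry

**Corollary 1.** *Under Assumption A, let $2\le k\le n$ and $\ell:=\left\lceil\log_k\frac{n+1}{k+1}\right\rceil$.*

*(i) If $\mathbf{sym}_k(S)\ge1-\varepsilon$ with $0\le\varepsilon<1$, then*
$$\mathbf{sym}(S)\ge(1-\varepsilon)^{2\ell+1}\ge1-(2\ell+1)\varepsilon.$$
*The constant $2\ell+1$ is best possible when $n+1=(k+1)k^\ell$.*

*(ii) If $\mathbf{sym}_k(S)\ge k^{-\eta}$ with $0<\eta\le1$, then $\mathbf{sym}(S)\ge\frac12(kn)^{-\eta}$. Some body satisfying this hypothesis has $\mathbf{sym}(S)=n^{-\eta}$.*

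*Proof.* Suppose that $\mathbf{sym}_k(S)\ge\alpha>0$. Any $n+1$ vectors can be padded with zeros to a list of length $N_\ell$. Hence (7) and (3) give
$$\mathbf{sym}(S)\ \ge\ \frac{\alpha^{\ell+1}}{1+\alpha-\alpha^{\ell+1}}. \tag{12}$$
The right side is at least $\alpha^{2\ell+1}$, because $(1-\alpha^\ell)(1-\alpha^{\ell+1})\ge0$. Its derivative at $\alpha=1$ is $2\ell+1$, and by Theorem 1 it is attained when $n+1=N_\ell$ and $\alpha\geq 1/k$. This proves (i).

The right side of (12) is also at least $\alpha^{\ell+1}/2$, and $\ell\le\log_k n$ because $(n+1)/(k+1)\le n/k$. This gives the bound in (ii). The body $S_{1/\eta}$ of Example 1 gives the last statement. □

For $0<\varepsilon\le1$, the body $S_{1/\varepsilon}$ has $\mathbf{sym}_2=2^{-\varepsilon}\ge1-\varepsilon$ and $\mathbf{sym}=n^{-\varepsilon}$. Together with (i), this shows that as $n\to\infty$ the condition $\mathbf{sym}_2(S)\ge1-\varepsilon_n$ forces $\mathbf{sym}(S)\to1$ exactly when $\varepsilon_n\ln n\to0$.

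*Remark 2.* It matters that the two bodies being compared are $S$ and $-S$. Let $\Delta$ be an $n$-simplex and $K=\Delta+\varepsilon(-\Delta)$. Up to translation, each planar shadow of $K$ lies between the corresponding shadow of $\Delta$ and $1+2\varepsilon$ times that shadow. Yet the smallest homothet of $\Delta$ containing $K$ has ratio $1+n\varepsilon$. So for general pairs of bodies the loss is linear in $n$, even under a two-sided hypothesis.

*Remark 3.* When $k-1$ does not divide $n-1$, we do not know the exact minimum for $1/k<\alpha<1$. The first open case is $n=4$, $k=3$. In these dimensions part (i) of Theorem 1 is not always optimal, since at $\alpha=1/k$ the correct value is the one in part (ii).

## 4. Simplicial Shadows of Asymmetric Bodies

Inequality (5) says that if $\mathbf{sym}(S)$ is within a moderate factor of $1/n$, then for $k$ a small power of $n$ the value $\mathbf{sym}_k(S)$ is within a factor close to $1$ of $1/k$. This self-improvement is analogous to James's blocking argument for $\ell_1$ [10]. We now turn it into a statement about the shape of the shadows.

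**Theorem 2.** *Let $M\ge2$, let $2\le m\le n$, and put $\tau:=\ln m/\ln n$.*

*(i) Under Assumption A, if $\mathbf{sym}(S)\le M/n$ and $m\le n^{1/26}$, then $S$ has an $m$-shadow $T$ with*
$$d(T,\Delta_m)\le M^{624\,\tau}.$$

*(ii) If $M<n$, there is a convex body $S\subset\mathbb R^n$ with $\mathbf{sym}(S)=M/n$ such that every $m$-shadow $T$ satisfies $d(T,\Delta_m)\ge M^{\tau}$.*

We have not tried to optimize the constants. The proof uses two lemmas. The first is a test for a subset of a simplex to contain a large homothet of it. Circumscribed simplices are also the starting point of [1], whose stability estimate has the same form.

**Lemma 1.** *Let $T\subset\Delta_m$ be compact and convex, and let $y^1,\dots,y^{m+1}\in T$. Put $c_b:=\max_{a\ne b}y^a_b$ and $\omega:=\sum_b c_b$. If $\omega<1$, then $(1-\omega)\Delta_m+c\subset T$. In particular, $d(T,\Delta_m)\le1/(1-\omega)$.*

*Proof.* We compare support functions at $u\in\mathbb R^{m+1}$. Both sets lie in the hyperplane $e^Ty=1$, so we may subtract a multiple of $e$ from $u$. Thus we may assume that $u\le0$ and that $u_a=0$ for some $a$. The support function of $(1-\omega)\Delta_m+c$ at $u$ is then $\langle c,u\rangle$, while
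$$\langle y^a,u\rangle=\sum_{b\ne a}y^a_bu_b\ \ge\ \sum_{b\ne a}c_bu_b=\langle c,u\rangle.\qquad\square$$

The second lemma produces such points by merging the functionals in (3) at random.

**Lemma 2.** *Under Assumption A, let $1\le k\le n$ and*
$$\beta:=\frac{1+1/\mathbf{sym}_k(S)}{k+1}\in(0,1].$$
*If $m\ge1$ and $k+1\ge250(m+1)^3\beta^{-7}$, then $S$ has an $m$-shadow $T$ with $d(T,\Delta_m)\le\beta^{-4}$.*

*Proof.* Choose $u_0,\dots,u_k$ attaining the minimum in (3), scaled so that $\sum h(u_j)=1$. Then $\sum w(u_j)=\beta(k+1)$. The affine functions
$$p_j(x):=h(u_j)-\langle u_j,x\rangle$$
are nonnegative on $S$ and sum to $1$. Let $x^i$ maximize $p_i$ over $S$, and put $P_{ij}:=p_j(x^i)$. The matrix $P$ is nonnegative, its rows sum to $1$, and $P_{ii}=w(u_i)$. So its trace is $\beta(k+1)$.

Let $G:=\{i:P_{ii}\ge\beta^2\}$ and $g:=|G|$. If $\beta<1$, the inequality $\beta(k+1)\le g+\beta^2(k+1-g)$ gives $g\ge\beta(k+1)/2$. This also holds if $\beta=1$, since then every $P_{ii}$ equals $1$. Set
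$$\nu:=m+1,\qquad\delta:=1-\beta^2,\qquad\varepsilon:=\beta^2/5.$$
Then $\sum_{j\ne i}P_{ij}\le\delta$ for $i\in G$, and the hypothesis gives $g\ge\nu^3/\varepsilon^3$.

Assign each index $0,\dots,k$ independently and uniformly to one of $\nu$ blocks $J_1,\dots,J_\nu$. For $i\in G$ and $a\ne b$ define
$$Y_{ib}:=\mathbf 1_{\{i\notin J_b\}}\sum_{j\in J_b}P_{ij},\qquad X_{ab}:=\sum_{i\in G\cap J_a}Y_{ib},\qquad Z:=\sum_{b}\max_{a\ne b}X_{ab}.$$
The sum $\sum_bY_{ib}$ is the total of $P_{ij}$ over those $j$ that are not in the block of $i$. Hence
$$\sum_bY_{ib}\le\delta\qquad\text{and}\qquad\mathbb E\sum_bY_{ib}\le\delta\,\frac{\nu-1}\nu. \tag{13}$$

Fix $b$ and condition on $J_b$. The numbers $Y_{ib}$ are then fixed, and the indices outside $J_b$ fall independently and uniformly into the other $\nu-1$ blocks. So each $X_{ab}$ has conditional mean $\sum_{i\in G}Y_{ib}/(\nu-1)$ and conditional variance at most $\sum_{i\in G}Y_{ib}^2/(\nu-1)$. The largest deviation from this common mean is at most the Euclidean norm of the vector of deviations. By Jensen's inequality,
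$$\mathbb E\Big[\max_{a\ne b}X_{ab}\ \Big|\ J_b\Big]\le\frac1{\nu-1}\sum_{i\in G}Y_{ib}+\Big(\sum_{i\in G}Y_{ib}^2\Big)^{1/2}.$$
By Cauchy–Schwarz and (13), we always have $\sum_b(\sum_{i\in G}Y_{ib}^2)^{1/2}\le\delta\sqrt{\nu g}$. Taking expectations and summing over $b$, we get
$$\mathbb E Z\le\frac{\delta g}\nu+\delta\sqrt{\nu g}=\frac{\delta g}{\nu}\Big(1+\sqrt{\nu^3/g}\Big)\le(1+\varepsilon)\frac{\delta g}\nu.$$

Let $g_a:=|G\cap J_a|$, and let $\mathcal E$ be the event that $g_a\ge(1-\varepsilon)g/\nu$ for every $a$. By Chebyshev's inequality and a union bound, $\mathcal E$ fails with probability at most $\nu^2/(\varepsilon^2g)\le\varepsilon$. Since $Z\ge0$, there is an outcome in $\mathcal E$ with $Z\le\mathbb EZ/(1-\varepsilon)$. Fix such an outcome.

Define an affine map $A$ from $\mathbb R^n$ to the hyperplane $e^Ty=1$ of $\mathbb R^\nu$ by
$$A(x)_b:=\sum_{j\in J_b}p_j(x),$$
and let $T:=A(S)\subset\Delta_m$. Let $y^a\in T$ be the image of the average of the points $x^i$, $i\in G\cap J_a$. For $b\ne a$ we have $y^a_b=X_{ab}/g_a$. So the quantity $\omega$ of Lemma 1 satisfies
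$$\omega\le\frac Z{\min_ag_a}\le\delta\,\frac{1+\varepsilon}{(1-\varepsilon)^2}\le\delta(1+5\varepsilon)=1-\beta^4,$$
where the third inequality uses $\varepsilon\le1/5$. By Lemma 1, $T$ is $m$-dimensional and $d(T,\Delta_m)\le\beta^{-4}$. □

**Proof of Theorem 2.** We begin with (i). If $M>n^{1/84}$, then $M^{624\tau}\ge m^2$. By John's theorem [11], every $m$-dimensional body is within distance $m$ of a ball, so any $m$-shadow will do. Assume therefore that $M\le n^{1/84}$.

Let $k:=m^{26}\le n$ and $\alpha:=\mathbf{sym}_k(S)$, and let $L$ be as in Theorem 1. By (5),
$$(k\alpha)^{L+1}\le2(n+1)\frac{M}{n+M}\le2M\le M^2.$$
Also $n<N_{L+1}\le k^{3(L+1)}$, so $1/(L+1)\le3\ln k/\ln n$. Since $1/\alpha\le k$, the number $\beta$ of Lemma 2 is at least $1/(k\alpha)$. Thus
$$\beta^{-1}\le k\alpha\le M^{6\ln k/\ln n}=k^{6\ln M/\ln n}\le k^{1/14}.$$
It follows that $\beta^{-7}\le m^{13}$. We also have $250(m+1)^3\le m^{13}$ for $m\ge2$, so Lemma 2 applies. It gives an $m$-shadow $T$ with
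$$d(T,\Delta_m)\le\beta^{-4}\le M^{24\ln k/\ln n}=M^{624\tau}.$$

For (ii) we use the following form of [2, Theorem 6]:
$$d(T,T')\ge\frac{\mathbf{sym}(T)}{\mathbf{sym}(T')}. \tag{14}$$
To verify it, suppose that $T'\subset T\subset\lambda T'$ and $-T\subset\sigma T$, all up to translation. Then $-T'\subset\lambda\sigma T'$ up to translation, and (2) gives (14).

Now take $S=S_p$ with $1/p=1-\ln M/\ln n$. By (4), $\mathbf{sym}(S)=M/n$, and every $m$-shadow $T$ has $\mathbf{sym}(T)\ge m^{-1/p}=M^\tau/m$. Since $\mathbf{sym}(\Delta_m)=1/m$, inequality (14) gives $d(T,\Delta_m)\ge M^\tau$. □

*Remark 4.* Let $2\le M<n$ and $0<\varepsilon\le1$, and put $\theta:=\ln(1+\varepsilon)/\ln M$. By Theorem 2, every body with $\mathbf{sym}(S)\le M/n$ has a shadow of dimension $\lfloor n^{\theta/624}\rfloor$ within distance $1+\varepsilon$ of a simplex. Some such body has no shadow with this property in any dimension greater than $n^\theta$.

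Finally, we apply Theorem 2 to bodies for which John's bound $d(S,B^n)\le n$ is nearly tight. Brandenberg, González Merino and Grundbacher [4, Theorem 1.3], settling a conjecture in [2, Remark 4], proved that every convex body $S\subset\mathbb R^n$ satisfies
$$d(S,B^n)\le\sqrt{n/\mathbf{sym}(S)}. \tag{15}$$

**Corollary 2.** *Under Assumption A, suppose that $d(S,B^n)\ge n/M$, where $2\le M<n$. Then for every integer $m$ with $2\le m\le n^{1/26}$, the body $S$ has an $m$-shadow $T$ with*
$$d(T,\Delta_m)\le M^{1248\ln m/\ln n}.$$
*The constant $1248$ cannot be replaced by any number less than $1$.*

*Proof.* By (15), $\mathbf{sym}(S)\le M^2/n$, so Theorem 2(i) applies with $M^2$ in place of $M$. For the last statement, (14) shows that the body in Theorem 2(ii) has distance at least $n/M$ from $B^n$. □
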